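# On the Number of Iterations of the Mean Shift Algorithm on a Random Sample

Claude

*Autonomous unpublished manuscript*

**Abstract.** With the Epanechnikov kernel, the mean shift algorithm repeatedly replaces a point by the average of the data within distance $h$ of it. It is known to stop after finitely many iterations. We determine how many it takes on $n$ independent observations. Fix the dimension and the bandwidth, let the density be Lipschitz, and suppose that the population version of the algorithm approaches a nondegenerate mode at its generic linear rate $\lambda\in(0,1)$. Then the algorithm reaches an exact fixed point after $\log n/\log(1/\lambda)+O_P(1)$ iterations. In one dimension we find the limit law, by showing that the data points crossing the ends of the window asymptotically form a branching process. For a nondegenerate mode of a $C^3$ density on the line and $h=cn^{-\alpha}$ with $0<\alpha<1/5$, the law is Gumbel. Finally, for a fixed bandwidth and any distribution on the line without atoms, the number of iterations is $O_P(\sqrt n)$, and uniform data attain this order.

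## 1. Introduction

The mean shift algorithm of Fukunaga and Hostetler [1] locates the modes of a kernel estimate of a probability density function (pdf) by repeated local averaging. Through the work of Cheng [2] and of Comaniciu and Meer [3], it became a standard tool for clustering, segmentation and tracking.

Much of its theory asks whether the mode estimate sequence converges. Li et al. [4] pointed out an error in the proof given in [3], and proved convergence when there are finitely many stationary points. Aliyari Ghassabeh [5] treated the one-dimensional case without that assumption. His argument shows that the sequence keeps its direction once no data point lies between consecutive estimates. Yamasaki and Tanaka [6] proved convergence in every dimension for a large class of kernels with Lipschitz gradient, and bounded the rate on a fixed data set. For the Gaussian kernel, Carreira-Perpiñán [7] expressed the linear rate through the Jacobian of the iteration.

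These rates do not apply to the Epanechnikov kernel, which gives the simplest form of the algorithm. Its iteration map is piecewise constant, and the sequence reaches its limit in finitely many steps [8, 9]. The proof uses the fact that no set of data points can fill the window twice before the end. Counting these sets bounds the number of iterations by $O(n^d)$ in dimension $d$. To our knowledge, the literature does not give its true order on a random sample.

Statistical analyses compare the algorithm with a population limit [10, 11], as do analyses of related iterations [12, 13]. For a fixed bandwidth, such a comparison loses track of the steps when they shrink to $n^{-1/2}$. We will see that this happens halfway through the run. The stopping time is decided at the scale $1/n$, by a few data points, at a location that depends on the whole sample.

In this paper we follow the sequence to its end. As in [5], we look at the data points passed in one step, but we count those passed by the boundary of the window. We prove three results.

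- For a fixed bandwidth and a Lipschitz density in any fixed dimension, we find the number of iterations from a regular starting point (defined in Section 3) up to an error bounded in probability. If the smoothed density has only nondegenerate stationary points, then $O(\log n)$ iterations suffice simultaneously for all starting points in a compact set where it is positive.
- In one dimension, near a nondegenerate mode, we find the limit law. This covers fixed bandwidths and, for $C^3$ densities, bandwidths $cn^{-\alpha}$ with $0<\alpha<1/5$.
- In one dimension, for a fixed bandwidth, we prove the bound $O_P(\sqrt n)$ assuming only that the distribution has no atoms. We show that this order cannot be improved.

Section 2 reviews the algorithm. Section 3 treats an arbitrary dimension and Section 4 treats the line. Section 5 gives examples, and Section 6 concludes.

## 2. Mean shift algorithm

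Let $X_1,\dots,X_n$ be independent with law $P$ on $\mathbb R^d$. With the Epanechnikov profile $k(t)=(1-t)_+$ and the bandwidth $h$, the estimated pdf is a constant multiple of
$$F_n(y)=\frac1n\sum_{i=1}^n\big(h^2-|X_i-y|^2\big)_+ .$$
The *window* $W(y)$ is the open ball of radius $h$ about $y$. Put
$$p_n(y)=\frac1n\sum_{X_i\in W(y)}1,\qquad \mu_n(y)=\frac1n\sum_{X_i\in W(y)}(X_i-y),\qquad m_n(y)=y+\frac{\mu_n(y)}{p_n(y)},$$
with $m_n(y)=y$ if the window is empty. The mode estimate sequence started at $x$ is $y_0=x$, $y_{j+1}=m_n(y_j)$. We study
$$T_n(x)=\min\{j\ge0:\ y_{j+1}=y_j\}.$$
Replacing sample averages by expectations defines $F$, $p$, $\mu$ and $m(y)=y+\mu(y)/p(y)$. The *population sequence* is $x_0=x$, $x_{j+1}=m(x_j)$.

The point $y_{j+1}$ is the mean of the data in $W(y_j)$. Bounding $F_n(y_{j+1})$ from below by the terms of these data gives
$$F_n(y_{j+1})-F_n(y_j)\ge p_n(y_j)\,|y_{j+1}-y_j|^2,\qquad\text{and also}\qquad p_n\ge F_n/h^2. \tag{1}$$
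The same holds for the population sequence. By (1), the windows at $y_0,\dots,y_{T_n-1}$ contain distinct sets of data, so $T_n$ is finite [8, 9].

The vectors $X_i-y_{j+1}$ sum to zero over $W(y_j)$. Hence
$$n\mu_n(y_{j+1})=\sum_{i=1}^n\psi_{y_j,y_{j+1}}(X_i),\qquad \psi_{y,y'}(\xi)=(\xi-y')\big(1_{W(y')}(\xi)-1_{W(y)}(\xi)\big). \tag{2}$$
Thus each step is produced by the points that entered or left the window in the preceding step.

The bandwidth is fixed except in Theorem 2(b). The letters $c$ and $C$ denote positive constants independent of $n$, and $O_P$ denotes boundedness in probability. We use two standard tools.

**(I) Maximal inequality** [14, Theorem 2.14.1]. Consider the functions averaged in $F_n$, $p_n$ and $\mu_n$, and the functions $\psi_{y,y'}$ with $|y-y'|\le h$. They form bounded classes with polynomial uniform covering numbers. For any subclass that vanishes outside a set $S$,
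$$E\sup_\varphi\Big|\sum_i\big(\varphi(X_i)-E\varphi(X_i)\big)\Big|^2\le CnP(S).$$

**(II) Concentration functions** [15]. Consider a sum of $N$ iid vectors whose law is not supported by a hyperplane. It lies in a given ball of radius $s\ge1$ with probability at most $C(s/\sqrt N)^d$. On the line, suppose that no interval of length $\ell$ has probability above $1/2$ for one summand. Then the sum lies in a given interval of length $s\ge\ell$ with probability at most $Cs/(\ell\sqrt N)$, where $C$ is absolute.

From (I) we get
$$\sup_y\big(|F_n-F|+|p_n-p|+|\mu_n-\mu|\big)=O_P(n^{-1/2}). \tag{3}$$
Let $A\subset\{F>0\}$ be compact. By (1) and (3), with probability tending to one, all sequences started in $A$ stay in the compact set $Q=\{F\ge\frac12\min_AF\}$. On $Q$ we then have $p_n\ge c$, and $m_n-m=O_P(n^{-1/2})$ uniformly.

## 3. Number of iterations in an arbitrary dimension

Let $P$ have a Lipschitz density $f$. Then $\mu=\nabla F/2$, and $m$ has a locally Lipschitz derivative on $\{F>0\}$. By a *stationary point* we mean a point $x^*$ with $F(x^*)>0$ and $\nabla F(x^*)=0$. The Jacobian of $m$ at such a point is
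$$\Lambda=\frac1{h\,p(x^*)}\int_{\partial W(x^*)}(\xi-x^*)(\xi-x^*)^{\mathsf T}f(\xi)\,d\sigma(\xi),$$
where $\sigma$ is surface measure. This matrix is positive semidefinite, and $\nabla^2F(x^*)=2p(x^*)(\Lambda-I)$. The point is *nondegenerate* if $1$ is not an eigenvalue of $\Lambda$. We write $\lambda$ for the largest eigenvalue.

A starting point $x\in\{F>0\}$ is *regular* if $x_j$ converges to a stationary point $x^*$ with $0<\lambda<1$, and $|x_j-x^*|$ is not $o(\lambda^j)$. We then write $\lambda(x)=\lambda$.

**Theorem 1.** *Let $d$ and $h$ be fixed, let $f$ be Lipschitz, and let $A\subset\{F>0\}$ be compact.*

*(a) If every point of $A$ is regular, then*
$$\sup_{x\in A}\Big|T_n(x)-\frac{\log n}{\log(1/\lambda(x))}\Big|=O_P(1).$$

*(b) If all stationary points are nondegenerate, there is a constant $C$ such that $\Pr(\sup_{A}T_n\le C\log n)\to1$.*

*(c) If all stationary points are nondegenerate and $f$ is positive and real analytic, then almost every point is regular, and*
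$$\frac1{n\log n}\sum_{X_i\in A}T_n(X_i)\longrightarrow\int_A\frac{f(x)\,dx}{\log(1/\lambda(x))}\quad\text{in probability.}$$

*Proof.* Let $V(y)=n(m_n(y)-y)$ be the step in units of $1/n$, and let $V_j=V(y_j)$. The following lemma shows that $V_j$ obeys the population linearization until it is of order one.

**Lemma 1.** *Let $x^*$ be a nondegenerate stationary point. There are a ball $U$ about $x^*$ and a constant $C_0$ with the following property. For every $\delta>0$ there are a constant $B$ and a finite function $D$ such that, for large $n$, the following hold with probability at least $1-\delta$.*

*(i) For all $y\in U$,*
$$|V(m_n(y))-\Lambda V(y)|\le B\max(1,|V(y)|)^{2/3}+C_0|V(y)|^2/n. \tag{4}$$

*(ii) For every $t$, the windows of the points $y\in U$ with $|V(y)|\le t$ contain at most $D(t)$ different sets of data.*

*Proof.* Let $U$ have a small radius $r$. The derivative of $\mu$ is Lipschitz and equals $p(x^*)(\Lambda-I)$ at $x^*$. Hence $|\mu(y)|\ge c|y-x^*|$ on $U$, and
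$$\begin{aligned}E\psi_{y,y'}(X_1)&=\mu(y')-\mu(y)+p(y)(y'-y)\\&=p(x^*)\Lambda(y'-y)+O\big(|y'-y|\,(|y-x^*|+|y'-x^*|)\big).\end{aligned} \tag{5}$$
Choose $K\ge1$ so that the supremum in (3) is at most $K/\sqrt n$ with probability at least $1-\delta/2$. On this event, for large $n$ and all $y\in U$,
$$|y-x^*|\le C_1\big(|V(y)|/n+K/\sqrt n\big),\qquad |V(y)|\le C_1rn. \tag{6}$$

Let $t$ range over the powers of two in $[1,2C_1rn]$. For each $t$, cover
$$\{y\in U:\ |y-x^*|\le C_1(t/n+K/\sqrt n)\}$$
by at most $C(1+K\sqrt n/t)^d$ balls of radius $t/n$ with deterministic centres $z\in U$. Let $S_z$ be the set of points within $2t/n$ of $\partial W(z)$, and let $N_z$ be the number of data points in $S_z$. Put
$$R_z=\sup\Big|\sum_i\big(\psi_{y,y'}(X_i)-E\psi_{y,y'}(X_i)\big)\Big|,\qquad Y_z=1+\frac{N_z}t+\frac{R_z}{\sqrt t},$$
where the supremum is over $y,y'$ within $2t/n$ of $z$. These functions vanish outside $S_z$, and $P(S_z)\le Ct/n$. By (I) and the moments of the binomial law,
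$$EY_z^2\le C,\qquad E(1+N_z/t)^{2d}\le C. \tag{7}$$

Call $z$ *slow* if $n|\mu_n(z)|\le2t+hN_z$. If $|y-z|\le t/n$ and $|V(y)|\le t$, then $z$ is slow, because $n|\mu_n(y)|\le t$ and $n|\mu_n(z)-\mu_n(y)|\le t+hN_z$.

Fix a ball $W_0$ about $x^*$ of radius less than $h$, with $P(W_0)>0$. If $r$ is small, $W_0$ lies in every $W(z)$ and misses every $S_z$. Let $\mathcal E$ be the event that $W_0$ contains at least $nP(W_0)/2$ data points, so that $\Pr(\mathcal E)\to1$.

Condition on which data points lie in $W_0$ and on the positions of all the others. This determines $\mathcal E$, $N_z$ and $Y_z$. It also makes $n\mu_n(z)$ a known vector plus the sum of the iid points in $W_0$. By (II), on $\mathcal E$ the conditional probability that $z$ is slow is at most
$$C(1+N_z/t)^d\min(1,t/\sqrt n)^d.$$
Multiply by $Y_z$, apply the Cauchy–Schwarz inequality with (7), and sum over the centres. For every $t$ this gives
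$$E\Big[1_{\mathcal E}\sum_{z\text{ slow}}Y_z\Big]\le CK^d .$$
The sum of $t^{-1/6}$ over the powers of two is finite. By Markov's inequality there is therefore a constant $B_0$ such that, with probability at least $1-\delta/2$,
$$\sum_{z\text{ slow}}Y_z\le B_0t^{1/6}\quad\text{for all }t. \tag{8}$$

The windows of the points within $t/n$ of $z$ contain at most $2^{N_z}$ different sets of data. So (8) proves (ii).

For (i), let $t$ be the least power of two with $t\ge\max(1,|V(y)|)$, and let $y'=m_n(y)$. By (6), $y$ is within $t/n$ of a centre $z$. This centre is slow, and $y'$ is within $2t/n$ of it. By (8), $R_z\le B_0t^{2/3}$. Now divide (2) by
$$p_n(y')=p(x^*)+O(|y'-x^*|+K/\sqrt n)$$
and use (5) and (6). We obtain
$$|V(y')-\Lambda V(y)|\le CB_0t^{2/3}+C|V(y)|^2/n+CK|V(y)|/\sqrt n,$$
with $C$ independent of $K$. Since $|V|\le hn$, the last term is at most $CK\sqrt{h|V(y)|}$. This proves (4). $\square$

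We return to the theorem and work on the event of Lemma 1.

*Part (a).* By compactness, it is enough to treat a neighbourhood of one regular point $x$. Let $\pi$ be the orthogonal projection on the eigenspace of $\lambda$, and let $\pi^\perp=I-\pi$. Let $\lambda_2<\lambda$ be the next eigenvalue, or zero if there is none. Put $\varepsilon=\frac14\min(1-\lambda,\lambda-\lambda_2)$.

Shrink $U$ so that $m$ is a strict contraction on it and its radius satisfies $2C_0r\le\varepsilon/2$. With probability tending to one, $m_n(U)\subset U$, and then $|V|\le2rn$ on $U$. Choose $t_0\ge1$ with $Bt_0^{-1/3}\le\varepsilon/2$.

The population steps $v_j=x_{j+1}-x_j$ satisfy $v_{j+1}=\Lambda v_j+o(|v_j|)$. Suppose that $|\pi v_j|\le|\pi^\perp v_j|$ for all large $j$. Then $|\pi^\perp v_{j+1}|\le(\lambda_2+o(1))|\pi^\perp v_j|$, so $|x_j-x^*|=o(\lambda^j)$, contrary to regularity. Hence there is a fixed $i$ with $x_i$ in the interior of $U$ and $|\pi v_i|>|\pi^\perp v_i|$. By continuity and (3), with probability tending to one, every sample sequence started near $x$ has
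$$y_i\in U,\qquad |\pi V_i|\ge|\pi^\perp V_i|,\qquad |\pi V_i|\ge cn.$$

Let $\tau$ be the first $j\ge i$ with $|V_j|\le t_0$. For $i\le j<\tau$, inequality (4) reads
$$|V_{j+1}-\Lambda V_j|\le e_j|V_j|,\qquad e_j=B|V_j|^{-1/3}+C_0|V_j|/n\le\varepsilon.$$
Thus $|V_{j+1}|\le(\lambda+e_j)|V_j|$. So $|V_j|$ decreases geometrically between $2rn$ and $t_0$, which gives $\sum e_j\le C$. Moreover, if $|\pi V_j|\ge|\pi^\perp V_j|$, then
$$|\pi V_{j+1}|\ge(\lambda-2e_j)|\pi V_j|\ge(\lambda_2+2e_j)|\pi V_j|\ge|\pi^\perp V_{j+1}|. \tag{9}$$
By induction,
$$cn\lambda^j\le|V_j|\le Cn\lambda^j\qquad(i\le j\le\tau). \tag{10}$$
Since $|V_\tau|\le t_0<|V_{\tau-1}|$, we get $\tau=\log n/\log(1/\lambda)+O(1)$.

By (4), $|V_j|\le t_0$ implies $|V_{j+1}|\le(\lambda+\varepsilon)t_0\le t_0$. No set of data is repeated before time $T_n$, so $\tau\le T_n\le\tau+D(t_0)$. This proves (a).

*Part (b).* The set $Q$ contains finitely many stationary points. Surround them by balls so small that Lemma 1 applies and no step leads from one ball to another. Outside the balls the steps are bounded below, so by (1) at most $C$ iterates lie there. It remains to bound the length of a run of consecutive iterates in one ball.

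Let $\pi_+$ and $\pi_-$ project on the eigenvalues of $\Lambda$ above and below $1$, and put $\|V\|=\max(|\pi_+V|,|\pi_-V|)$. Choose $\varepsilon<1/3$ so that no eigenvalue lies within $3\varepsilon$ of $1$. Take the ball small, independently of $\delta$, and take $t_0$ large. The error in (4) is then at most $\varepsilon s_j$, where $s_j=\max(\|V_j\|,t_0)$. Therefore
$$|\pi_-V_{j+1}|\le(1-2\varepsilon)s_j,\qquad |\pi_+V_{j+1}|\ge(1+3\varepsilon)|\pi_+V_j|-\varepsilon s_j.$$

Call $j$ *expanding* if $|\pi_+V_j|=\|V_j\|>t_0$. After an expanding index, all later indices of the run are expanding, and $\|V_j\|$ grows by a factor of at least $1+2\varepsilon$ at each step. Since $|V|\le hn$, this lasts at most $C\log n$ steps.

Before the first expanding index, $s_j=\max(|\pi_-V_j|,t_0)$. It therefore decreases geometrically until it equals $t_0$, and then stays there. The decrease takes at most $C\log n$ steps, and at most $D(2t_0)$ indices $j<T_n$ have $s_j=t_0$. The coefficient of $\log n$ does not depend on $\delta$, so (b) follows.

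*Part (c).* The map $m$ is analytic, and its Jacobian is positive definite at a maximizer of $F$. So the Jacobian is invertible almost everywhere, and preimages of null sets are null.

By (1), each population sequence is bounded and its steps tend to zero. Its limit points form a connected set of stationary points. These are isolated, so the sequence converges.

Fix a stationary point $x^*$, for which $\lambda>0$ and $\lambda\ne1$. Let $\mathcal N$ be the set of points whose population sequence stays in a small ball about $x^*$ and satisfies $|x_j-x^*|=o(\lambda^j)$. The difference $\delta_j=x_j-x_j'$ of two such sequences satisfies
$$\delta_{j+1}=\Lambda\delta_j+O\big((|x_j-x^*|+|x_j'-x^*|)\,|\delta_j|\big).$$
Suppose that $\delta_0\ne0$ lies in the eigenspace of $\lambda$, and argue as in (9). If $\lambda>1$, then $|\delta_j|\to\infty$. If $\lambda<1$, the relative errors are summable and $|\delta_j|\ge c\lambda^j$. Both are impossible.

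Thus $\mathcal N$ meets each translate of that eigenspace at most once, and is null by Fubini's theorem. Every point that is not regular has an iterate in one of these countably many sets. So almost every point is regular.

Finally, choose a compact set $A'\subset A$ of regular points with $P(A\setminus A')$ arbitrarily small. Apply (a) on $A'$ and (b) on $A$, and use the law of large numbers. $\square$

**Remarks**

(a) Huang et al. [9] observed that the iteration can stop at a point that is not a mode if a data point lies on the boundary of the window. When $P$ has a density, almost surely no data point is at distance exactly $h$ from the mean of a subset of the data. The final point is then a local maximum of the estimated pdf.

(b) In practice one stops when a step is at most some tolerance $\epsilon\le1$. By (10), from a regular point this takes $\log\min(n,1/\epsilon)/\log(1/\lambda)+O_P(1)$ iterations.

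(c) In [7] the rate comes from the Jacobian of the sample iteration. Here that Jacobian is zero almost everywhere, and the rate comes from the points that cross the boundary of the window.

(d) Nondegeneracy cannot be dropped from Theorem 1(b). Let $f$ be a positive constant on a ball of radius larger than $h$ about $x$. Near $x$, the field $\sqrt n(m_n(y)-y)$ converges weakly to a continuous Gaussian field, which is almost surely nonzero at $x$. Hence $\sqrt n/T_n(x)=O_P(1)$ in every dimension.

## 4. Number of iterations in one dimension

On the line, moving the window to the right removes its smallest points and adds larger ones. So $m_n$ is nondecreasing where the window is not empty, and every mode estimate sequence is monotone. An increasing sequence stops at the first fixed point to the right of its start. In particular, each end of the window passes each data point at most once.

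Put $\nu(y)=f(y-h)+f(y+h)$, so that $\lambda=h\nu(x^*)/p(x^*)$. Define
$$q_0=1,\qquad q_{j+1}=1-e^{-\lambda q_j},\qquad \kappa(\lambda)=\lim_{j\to\infty}q_j/\lambda^j\quad(0<\lambda<1).$$
Here $q_j=q_j(\lambda)$ is the probability that a Galton–Watson process with Poisson($\lambda$) offspring survives for $j$ generations [16].

**Theorem 2.** *Let $d=1$.*

*(a) Let $h$ be fixed, $f$ Lipschitz and $x$ regular. Put $w=\lim_j\lambda^{-j}|x_j-x^*|$. Then*
$$\sup_{j\ge0}\big|\Pr(T_n(x)\le j)-\exp(-an\lambda^j)\big|\to0,\qquad a=\frac{\kappa(\lambda)(1-\lambda)\,w\,p(x^*)}{h}. \tag{11}$$

*(b) Let $h=cn^{-\alpha}$ with $0<\alpha<1/5$, and let $x<\theta$. Suppose that $f$ is positive and $C^3$ near $[x,\theta]$, that $f'>0$ on $[x,\theta)$, and that $f'(\theta)=0>f''(\theta)$. Let $u$ solve $u'=f'(u)/(3f(u))$ with $u(0)=x$, and put*
$$\beta=-\frac{f''(\theta)}{3f(\theta)},\qquad w=\lim_{t\to\infty}e^{\beta t}(\theta-u(t)).$$
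*Then, for every real $s$,*
$$\Pr\Big(\beta h^2\,T_n(x)-\log\big(4\beta^2wf(\theta)\,nh^4\big)\le s\Big)\to\exp(-e^{-s}).$$

*Proof.* We prove (11) in both cases and then deduce (b). Constants do not depend on $n$, even when $h$ does.

*Step 1: survival probabilities.* The function $\phi(s)=(1-e^{-s})^{-1}-s^{-1}$ satisfies $\frac12\le\phi(s)\le\min(1,\frac12+s)$ for $s>0$. Since $1/q_{j+1}=1/(\lambda q_j)+\phi(\lambda q_j)$, we have $q_j\le2/(j+2)$ and
$$\lambda^j/q_j=1+\sum_{k=1}^j\lambda^k\phi(\lambda q_{k-1}).$$
It follows that $1-\lambda\le\kappa(\lambda)\le2(1-\lambda)$, and that
$$1-2\lambda^j\le\kappa(\lambda)\lambda^j/q_j\le1,\qquad \kappa(\lambda)\sim2(1-\lambda)\ \text{ as }\lambda\uparrow1. \tag{12}$$
The concavity of $1-e^{-s}$ gives, by induction,
$$q_j(\lambda)\le q_j(r\lambda)\le r^jq_j(\lambda)\qquad(r\ge1). \tag{13}$$

*Step 2: the population sequence.* In case (b) we use
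$$\mu(y)=\tfrac12\int_{-h}^h(h^2-t^2)f'(y+t)\,dt,\qquad \mu'=h\nu-p.$$
These give
$$m(y)=y+h^2\frac{f'}{3f}(y)+O(h^4),\qquad m'(y)=1+h^2\Big(\frac{f'}{3f}\Big)'(y)+O(h^3).$$
So $x_j$ converges to a fixed point $x^*=\theta+O(h^2)$, at which $\lambda=1-\beta h^2+O(h^3)$. The same identities show that near $x^*$,
$$p\asymp h,\quad \nu\asymp1,\quad 1-\lambda\asymp h^2,\quad |m'(y)-\lambda|+\Big|\frac{h\nu(y)}{p(y)}-\lambda\Big|\le Ch^2|y-x^*|. \tag{14}$$
In case (a), (14) holds because $h$ is fixed and $f$ is Lipschitz.

Put
$$\Delta=\sqrt{h/n}\,\log n,\qquad \eta=(\Delta/h^3)^{1/2},\qquad \rho=\eta h.$$
Then $\eta$ tends to zero polynomially fast, and $\Delta=\eta h^2\rho$. Let $i$ be the first index with $|x_i-x^*|\le\rho$. By reflection we may assume that $x_i<x^*$. We have
$$x^*-x_i\asymp\rho,\qquad \lambda^{-i}(x^*-x_i)\to w\in(0,\infty). \tag{15}$$
Indeed, once the sequence is within a small distance $\delta$ of $x^*$, (14) shows that $\lambda^{-j}|x_j-x^*|$ changes afterwards only by a factor $e^{O(\delta)}$. This proves (15) in case (a). In case (b), the first $t/h^2$ iterates form an Euler scheme for $u$, and $\lambda^{t/h^2}\to e^{-\beta t}$. We let $n\to\infty$ and then $t\to\infty$.

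*Step 3: a deterministic start near $x^*$.* Apply Bernstein's inequality on a grid of quantiles of mesh $1/n$. With probability tending to one, every interval of probability at most $Ch$ has empirical probability within $\Delta$ of the true one. On a fixed neighbourhood of the population sequence we then have
$$|p_n-p|\le\Delta,\qquad |m_n-m|\le C\Delta. \tag{16}$$
The second bound uses $|\mu_n-\mu|\le2h\Delta$, which follows by integration by parts.

The population sequence needs $O(h^{-2})$ steps to enter a fixed neighbourhood of $x^*$ on which $0\le m'\le1-ch^2$. Until then, $|m'|\le1+Ch^2$ near it. By induction,
$$\sup_j|y_j-x_j|\le C\Delta/h^2=C\eta\rho.$$
Hence $y_i$ lies between the deterministic points $x^\pm=x^*-(1\pm\sqrt\eta)(x^*-x_i)$. On $[x^+,x^-]$ we have $m_n(y)-y\ge ch^2\rho-C\Delta>0$. The sequences started at $x^+$, $y_i$ and $x^-$ therefore stop at the same point, and they stay in the same order. Thus
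$$i+T_n(x^-)\le T_n(x)\le i+T_n(x^+). \tag{17}$$

From now on, $y_0$ denotes one of the points $x^\pm$, and $y_j$ is its sequence. This sequence increases and stays in $[y_0,x^*+\rho]$, because $m_n(x^*+\rho)<x^*+\rho$.

*Step 4: independence of the ends.* As $y$ runs over $[y_0,x^*+\rho]$, the ends $y\pm h$ sweep two disjoint intervals of length $O(\rho)$. Let $S$ be their union, and let $\omega$ be the set of data points in $S$. Put
$$\Gamma=\sum_{X_k\in W(y_0)}\Big(1,\frac{X_k-y_0}h\Big)\in\mathbb Z\times\mathbb R.$$
On $[y_0,x^*+\rho]$, the functions $p_n$ and $m_n$ are computed from $\Gamma$ by adding and removing points of $\omega$. The points at the left end also contribute to $\Gamma$. The next lemma removes this dependence.

**Lemma 2.** *The law of $(\Gamma,\omega)$ is within $o(1)$, in total variation, of a law under which $\omega$ is a Poisson process of intensity $nf$ on $S$, independent of $\Gamma$.*

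*Proof.* Put $H=\eta^{1/4}\sqrt{nh}$, so that $\sqrt{n\rho}\ll H\ll\sqrt{nh}$. Generate $\omega$ first. Take the remaining $n-|\omega|$ data points from an independent iid sequence with law $P(\cdot\mid S^c)$. Let $\Gamma'$ be the contribution of the first $\lfloor n-nP(S)-H\rfloor$ terms of that sequence.

By Chebyshev's inequality, with probability tending to one, $\Gamma=\Gamma'+\Gamma''$ with $\Gamma''$ within $O(H)$ of a deterministic vector. Here $\Gamma''$ is the contribution of $\omega$ and of the later terms, so $(\Gamma'',\omega)$ is independent of $\Gamma'$. To obtain independence, it is enough to show that shifts in $\mathbb Z\times\mathbb R$ of size $O(H)$ change the law of $\Gamma'$ by $o(1)$, uniformly.

The law $P(\cdot\mid S^c)$ is a mixture containing two components of equal weight $ch$. One is uniform on an interval of length $\asymp h$ in $W(y_0)\setminus S$. The other is carried by the complement of $W(y_0)$; in case (a) it exists because $\nu(x^*)>0$.

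Condition on which terms come from the union of these two components, and on the values of all other terms. With probability tending to one there are $L\asymp nh$ such terms. Their contribution is $(N,U_1+\dots+U_N)$, where $N$ is binomial$(L,\frac12)$ and the $U_k$ are iid uniform on a bounded interval of length $\asymp1$. By the local limit theorems for the binomial law and for sums of uniform variables, a shift of size $o(\sqrt L)$ changes this law by $o(1)$.

Finally, the binomial$(n,P(S))$ law is within $P(S)=o(1)$ of the Poisson law with the same mean. So $\omega$ may be replaced by a Poisson process. $\square$

*Step 5: the branching process.* For $j\ge1$, let $Z_j$ be the number of data points in exactly one of $W(y_{j-1})$ and $W(y_j)$. Each of them contributes $h+O(y_j-y_{j-1})$ to (2). By (14) and (16), all steps are $O(\eta h^3)$, and $p_n/p=1+O(\eta h^2)$. Therefore
$$y_{j+1}-y_j=\frac{hZ_j}{np(y_j)}\big(1+O(\eta h^2)\big).$$
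In particular, $T_n(y_0)\le j$ if and only if $Z_j=0$. Using (14) and (16) again,
$$n\int_{y_j}^{y_{j+1}}\nu=\lambda Z_j\big(1+O(\eta h^2)\big)\quad(j\ge1),\qquad n\int_{y_0}^{y_1}\nu=b\,(1+O(\eta)), \tag{18}$$
where $b=n\nu(x^*)(1-\lambda)(x^*-y_0)$.

Call step $j$ *admissible* if $y_j\le y_{j+1}\le x^*+\rho$ and the corresponding relation in (18) holds with these constants. With probability tending to one, all steps are admissible. By Lemma 2, the same is true when the recursion is run in the independent model.

In that model, $y_{j+1}$ and the admissibility of step $j$ are determined by $\Gamma$ and the points swept up to $y_j$. An admissible step sweeps new intervals. Given the past, $Z_{j+1}$ is therefore Poisson with the mean in (18).

Up to the first inadmissible step, we can thus couple $(Z_j)$ between two Galton–Watson processes. They have Poisson offspring with means $\lambda(1\pm C\eta h^2)$, and Poisson first generations with means $b(1\pm C\eta)$. Since $\eta\log n\to0$, (13) gives
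$$\Pr(T_n(y_0)\le j)=\exp(-bq_{j-1})+o(1),$$
uniformly for $1\le j\le C'h^{-2}\log n$, for any fixed $C'$. For large $C'$, both sides tend to one at the end of this range. By monotonicity, the estimate is uniform in all $j\ge1$.

We have $b\kappa(\lambda)\asymp nh^5\eta\to\infty$. So by (12) we may replace $q_{j-1}$ by $\kappa(\lambda)\lambda^{j-1}$: either $\lambda^{j-1}$ is small, or both exponentials are. Combining this with (15), (17) and $\nu(x^*)/\lambda=p(x^*)/h$ proves (11) for $j>i$. For $j\le i$, both terms in (11) tend to zero.

In case (b), (12) gives $a\sim4\beta^2wf(\theta)h^4$. Also $\log(1/\lambda)=\beta h^2(1+O(h))$ and $h\log n\to0$. Substituting these in (11) gives the Gumbel law. $\square$

When $\lambda=1$, the branching process is critical and the algorithm is much slower. The next theorem shows how slow it can be. It requires neither a density nor isolated stationary points.

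**Theorem 3.** *Let $d=1$ and let $h$ be fixed.*

*(a) If $P$ has no atoms and $A\subset\{F>0\}$ is compact, then $\sup_{x\in A}T_n(x)=O_P(\sqrt n)$.*

*(b) Let $P$ be uniform on $[0,1]$ and let $h<x<1-h$. For a standard Brownian motion $\mathcal B$, put*
$$G(y)=\frac1{2h}\int_{y-h}^{y+h}(\xi-y)\,d\mathcal B(\xi),\qquad h\le y\le1-h.$$
*Let $J$ be the interval that extends from $x$, in the direction of the sign of $G(x)$, to the first zero of $G$, or to the end of $[h,1-h]$ if there is no such zero. Then*
$$\frac{T_n(x)}{\sqrt n}\longrightarrow\int_J\frac{dy}{|G(y)|}\quad\text{in distribution,}$$
*and the limit is almost surely finite and positive.*

*Proof.* By symmetry we consider increasing sequences. Write $T=T_n(x)$ and $M=n\mu_n$. We use three facts.

1. The function $M(y)+ny$ is nondecreasing, since $M$ has upward jumps and slope at least $-n$.
2. Each step satisfies $y_{j+1}-y_j\ge M(y_j)/n$.
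3. We have $M>0$ on $[y_0,y_T)$. Indeed, if $y_j\le y<y_{j+1}$, then $W(y)$ contains the largest data point of $W(y_j)$, and so $m_n(y)\ge y_{j+1}>y$.

*Part (a).* All sequences stay in $Q$ with probability tending to one. Fix a small $\zeta>0$. By fact 2, at most $C\sqrt n/\zeta$ steps have $M(y_j)>\zeta\sqrt n$.

For $1\le j<T$, at least one point contributes to (2), so $M(y_j)\ge h-(y_j-y_{j-1})$. Only boundedly many steps can exceed $h/2$. Hence at most $C$ steps have $M(y_j)\le h/4$.

It remains to count the steps with $z<M(y_j)\le2z$, for each $z=2^kh/4\le\zeta\sqrt n$ with $k\ge0$. For these steps the intervals $(y_j-z/n,y_j]$ are disjoint, and all but possibly the first lie in $[y_0,y_T)$. On those, $0<M\le3z$ by facts 1 and 3.

Put $u=z/\sqrt n$ and divide the line into blocks of length $u$. Keep the $O(1/u)$ blocks that meet a small fixed neighbourhood of $Q$. Call a block $I$ *low* if $0\le\inf_IM\le3z$. Let $L$ be the number of low blocks, and let $\ell_I$ be the Lebesgue measure of $\{y\in I:|M(y)|\le3z\}$.

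All but two of the blocks that meet $[y_0,y_T)$ are contained in it. Such a block is low if it meets one of our intervals. By the Cauchy–Schwarz inequality, the number of steps at scale $z$ is therefore at most
$$1+\frac nz\,(L+2)^{1/2}\Big(\sum_I\ell_I^2\Big)^{1/2}. \tag{19}$$
This bound does not depend on the starting point.

The *core* of a block $I$ is $\bigcap_{y\in I}W(y)$. The distribution function of $P$ is uniformly continuous. For small $\zeta$, every core therefore has probability at least $c$. For the same reason, the second bound in (II) applies to $P$ conditioned on a core, with one value of $\ell$ for all cores. By the Glivenko–Cantelli theorem, all cores contain at least $cn/2$ data points with probability tending to one. In the estimates for a block, we restrict to the event that its own core does.

Condition on which data points lie in the core of $I$ and on the positions of the others. On $I$, the function $M$ is then a known function plus the sum of the core points. By (II), $I$ is low with probability at most $Cu$. The difference $M(y')-M(y)$ is known for $y,y'\in I$, so also
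$$\Pr\big(|M(y)|\le3z,\ |M(y')|\le3z\big)\le Cu\,\Pr\big(|M(y')-M(y)|\le6z\big). \tag{20}$$

Let $\delta=y'-y>0$. Let $N\ge cn/2$ count the data in $W(y)\cup W(y')$, and let $Z$ count those in exactly one of the two windows. Then
$$M(y')-M(y)=-\delta N+\xi_1+\dots+\xi_Z,$$
where the $\xi_k\in[h,2h]$ may be taken iid and independent of $(N,Z)$. Given $N$, the variable $Z$ is binomial, with success probability at most $1/2$ if $\zeta$ is small. Such a variable takes any value $k\ge1$ with probability at most $C/\sqrt k$.

Given $N$ and the $\xi_k$, the event on the right of (20) confines $Z$ to at most $Cz$ values, each at least $(\delta N-6z)/(2h)$. If $n\delta$ exceeds a large multiple of $z$, this event thus has probability at most $Cz/\sqrt{n\delta}=Cu/\sqrt\delta$. Otherwise the same bound is trivial, because $z\ge h/4$.

Integrating (20) over $I\times I$ gives $E\ell_I^2\le Cu^{7/2}$. Summing over the blocks,
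$$EL\le C,\qquad E\sum_I\ell_I^2\le Cu^{5/2}.$$
So (19) has expectation at most $1+Cu^{1/4}\sqrt n$. We now sum over $z$. On an event $\mathcal E$ of probability tending to one,
$$E\Big[1_{\mathcal E}\sup_{x\in A}\#\{j<T:\ |M(y_j)|\le\zeta\sqrt n\}\Big]\le C\big(\log n+\zeta^{1/4}\sqrt n\big), \tag{21}$$
with $C$ independent of $\zeta$. This proves (a).

*Part (b).* We have $\mu=0$ on $[h,1-h]$. By Donsker's theorem, $\sqrt n(m_n(y)-y)$ converges weakly to $G$ in the uniform norm on this interval. Passing to an almost sure representation, we may assume uniform convergence. Suppose that $G(x)>0$, and write $J=[x,\tau]$.

On any short interval, $G$ is the sum of a nondegenerate Gaussian constant and an independent process. The constant is the integral of $(\xi-\xi_0)/(2h)$ against $d\mathcal B$ over the core, where $\xi_0$ is the midpoint of the core. So almost surely no short interval with rational endpoints has $\min G=0$. If $\tau<1-h$, it follows that $G$ takes negative values immediately after $\tau$, and fact 3 gives $y_T\to\tau$.

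Beyond $1-h$ we have $m(y)-y=-(y-1+h)/2$. So the sequence can pass $1-h$ only by $O_P(n^{-1/2})$, and $y_T\to\tau$ also when $\tau=1-h$.

Let $g_j=\sqrt n(y_{j+1}-y_j)$. Let $\chi$ be zero below $\zeta/2$, one above $\zeta$, and linear in between. Iterates beyond $1-h$ contribute $O_P(1/\zeta)$ to $\sum_j\chi(g_j)$. The others give a Riemann sum:
$$\frac1{\sqrt n}\sum_{j<T}\chi(g_j)=\sum_{j<T}\frac{\chi(g_j)}{g_j}(y_{j+1}-y_j)\longrightarrow\int_J\frac{\chi(G(y))}{G(y)}\,dy.$$
By fact 2, a step with $\chi(g_j)<1$ has $M(y_j)\le\zeta\sqrt n$. Thus (21) allows us to let $\zeta\to0$, and monotone convergence gives the stated limit. It is finite by (a), and positive because $J$ has positive length. $\square$

**Remarks**

(a) Monotonicity alone gives $T_n\le2n+1$ on the line. Theorem 3 shows that sampling noise reduces this to order $\sqrt n$, whatever the shape of the distribution without atoms.

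(b) Describing a cascade by iterating a counting process is a known device for epidemics [17] and for bootstrap percolation [18], where the number of generations has also been studied. The decomposition by scales in Theorem 3 is similar in spirit to the bounds on heights of random trees in [19].

## 5. Examples

The values in this section are computed from the formulas above. They are not simulations.

Let $P=\mathcal N(0,I_d)$. Then $m(y)-y$ is the mean of the density on $W(0)$ proportional to $e^{-|\xi|^2/2-\xi\cdot y}$. Its Jacobian is minus the covariance matrix of that density. So the origin is the only stationary point, and $\Lambda=\lambda I$ with
$$\lambda=1-\frac{\Pr(\chi^2_{d+2}\le h^2)}{\Pr(\chi^2_d\le h^2)}.$$
All parts of Theorem 1 apply. Table 1 lists the number of iterations that the leading term adds when the sample becomes ten times larger.

**Table 1.** Standard normal data.

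| $d$ | $\lambda$ for $h=1$ | added iterations | $\lambda$ for $h=2$ | added iterations |
|---|---|---|---|---|
| 1 | 0.709 | 6.7 | 0.226 | 1.5 |
| 2 | 0.771 | 8.8 | 0.313 | 2.0 |
| 3 | 0.812 | 11.0 | 0.390 | 2.4 |

Now let $d=1$, $x\ne0$ and $h=n^{-1/7}$, the usual order of the bandwidth for estimating a mode. Here $\beta=1/3$ and $w=|x|$. Theorem 2(b) shows that
$$\frac{h^2T_n(x)}3-\log\frac{4|x|\,nh^4}{9\sqrt{2\pi}}$$
converges to the Gumbel law. In particular, $T_n(x)\sim\frac97n^{2/7}\log n$ in probability.

## 6. Conclusion

The mean shift algorithm with the Epanechnikov kernel was known to stop in finite time. We have determined that time on a random sample. For a fixed bandwidth, a Lipschitz density and a regular starting point, it is $\log n/\log(1/\lambda)+O_P(1)$ in every fixed dimension. On the line, under the conditions of Theorem 2, it is asymptotically the extinction time of a Poisson branching process. For a fixed bandwidth and any law on the line without atoms, it is at most of order $\sqrt n$, and this order is attained.

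The proofs of Theorems 2 and 3 rely on monotonicity. We have not proved their counterparts for $d\ge2$, where the window can pass the same data point many times.

## References

[1] K. Fukunaga, L. D. Hostetler, The estimation of the gradient of a density function, with applications in pattern recognition, IEEE Trans. Inform. Theory 21 (1975) 32–40.

[2] Y. Cheng, Mean shift, mode seeking, and clustering, IEEE Trans. Pattern Anal. Mach. Intell. 17 (1995) 790–799.

[3] D. Comaniciu, P. Meer, Mean shift: a robust approach toward feature space analysis, IEEE Trans. Pattern Anal. Mach. Intell. 24 (2002) 603–619.

[4] X. Li, Z. Hu, F. Wu, A note on the convergence of the mean shift, Pattern Recognition 40 (2007) 1756–1762.

[5] Y. Aliyari Ghassabeh, On the convergence of the mean shift algorithm in the one-dimensional space, Pattern Recognition Letters 34 (2013) 1423–1427; arXiv:1407.2961.

[6] R. Yamasaki, T. Tanaka, Convergence analysis of mean shift, arXiv:2305.08463.

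[7] M. Á. Carreira-Perpiñán, Gaussian mean-shift is an EM algorithm, IEEE Trans. Pattern Anal. Mach. Intell. 29 (2007) 767–776.

[8] D. Comaniciu, P. Meer, Mean shift analysis and applications, Proc. IEEE Int. Conf. on Computer Vision (1999) 1197–1203.

[9] K. Huang, X. Fu, N. D. Sidiropoulos, On convergence of Epanechnikov mean shift, Proc. AAAI (2018); arXiv:1711.07441.

[10] E. Arias-Castro, D. Mason, B. Pelletier, On the estimation of the gradient lines of a density and the consistency of the mean-shift algorithm, J. Mach. Learn. Res. 17 (2016) 1487–1514.

[11] E. Arias-Castro, W. Qiao, Clustering by hill-climbing: consistency results, arXiv:2202.09023.

[12] S. Balakrishnan, M. J. Wainwright, B. Yu, Statistical guarantees for the EM algorithm: from population to sample-based analysis, Ann. Statist. 45 (2017) 77–120.

[13] S. Johansen, B. Nielsen, Outlier detection in regression using an iterated one-step approximation to the Huber-skip estimator, Econometrics 1 (2013) 53–70.

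[14] A. W. van der Vaart, J. A. Wellner, Weak Convergence and Empirical Processes, Springer, 1996.

[15] C. G. Esseen, On the concentration function of a sum of independent random variables, Z. Wahrsch. Verw. Gebiete 9 (1968) 290–308.

[16] K. B. Athreya, P. E. Ney, Branching Processes, Springer, 1972.

[17] G. Scalia-Tomba, Asymptotic final-size distribution for some chain-binomial processes, Adv. Appl. Probab. 17 (1985) 477–495.

[18] S. Janson, T. Łuczak, T. Turova, T. Vallier, Bootstrap percolation on the random graph $G_{n,p}$, Ann. Appl. Probab. 22 (2012) 1989–2047.

[19] L. Addario-Berry, Most trees are short and fat, Probab. Theory Related Fields 173 (2019) 1–26.
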